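# Cutoff Existence for Hyperedge Replacement Families: Decidable under Bounded Branching, Undecidable in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hyperedge replacement grammar describes an infinite family of finite-state systems. We ask whether such a family has a *cutoff*: finitely many members that give the same verdict as the whole family on every temporal formula. For CTL\* and transition systems of bounded out-degree, we show that this is decidable. If a cutoff exists, we compute one, together with the finite bisimulation quotient of the family. The same holds for PCTL\* and all grammar-generated families of Markov chains with rational probabilities. The algorithm rests on a characterization: such a family has finitely many bisimulation classes iff every until formula over bounded-depth properties has witnesses of bounded length. We give no complexity bound. Without a bound on the out-degree, the existence of a CTL\* cutoff is undecidable. For CTL\* without the next operator, it is undecidable already at out-degree three.

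## 1 Introduction

A configurable system is easiest to verify when one finite model contains the behaviours of all its configurations. Pettinau and Matheja [17] observe that such a super-system need not exist. They model infinite families by hyperedge replacement grammars (HRGs), and they check one CTL\* formula at a time by recoloring the grammar. They leave quantitative properties of Markov families as future work.

This paper asks how to tell whether a family needs an infinite-family method at all:

- Is there a finite super-system that contains, up to bisimilarity, exactly the behaviours of the family?
- Is there a bound $c$ such that, for *every* formula, it suffices to check the members with at most $c$ states?

The two questions are equivalent. A positive answer reduces every bisimulation-invariant property of the family to finite-state model checking. For Markov chains this includes all of PCTL\*. No general family algorithm can do that, since the runs of a probabilistic automaton on all words form an HRG family and threshold emptiness is undecidable [16].

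Consider the running example of [17]: doubly-linked lists of red nodes that end in one blue node. The distance to the blue node is unbounded, so there is no cutoff. Now give every red node a direct edge to the blue node. Then all red nodes are bisimilar, and a single list represents the family. The shared blue node *masks* the end of the list.

Masking is one obstacle to a decision procedure. The other is *feedback*. Edges run both up and down the derivation tree, so pumping one part of a member can change the behaviour of all its nodes.

We handle both obstacles in a compact space of limit behaviours. There we place an arbitrary finite piece of a member between two infinite periodic regions. If until formulas have bounded witnesses, this graph has finitely many behaviours outside its shared nodes. Hence only shared nodes with a finite future can act as masks in it, and these do not depend on the piece. This bounds the behaviours of all pieces at once.

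**Contributions.**

- We prove that a boundedly branching HRG family has finitely many bisimulation classes iff it has bounded until witnesses (Theorem 1).
- We decide the existence of CTL\* cutoffs for boundedly branching HRG families, and of PCTL\* cutoffs for all HRG families of Markov chains with rational probabilities (Theorem 2).
- We show that the CTL\* problem is undecidable without bounded branching (Theorem 3). Without the next operator, it is undecidable even with bounded branching (Theorem 4).
- We show that bisimilarity of two marked nodes in all members is undecidable at out-degree two (Proposition 1). Theorem 2 therefore cannot rely on such an equivalence check.

**Outline.** Section 2 states the problem. Section 3 introduces limit behaviours, and Section 4 uses them to prove the characterization. Section 5 gives the algorithm, and Section 6 the undecidability results. Section 7 discusses related work and concludes. The remaining proofs are in the appendix.

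## 2 Preliminaries and Formal Problem Statement

*Basic notation.* Paths are finite unless stated otherwise. The length of a path is its number of edges. MSO stands for monadic second-order logic.

### 2.1 Systems and Types

A *system* is a finite graph with colored nodes and a set of labeled edges, in which every node has a successor. We consider two kinds. In a *labeled transition system* (LTS), the edge labels are ignored, as they are by CTL\*. In a *Markov chain*, the labels are positive rationals that sum to 1 at every node. Some nodes are marked as initial, and this mark is not visible to formulas. A system satisfies a formula if all its initial nodes do.

**Definition 1.** The *$0$-type* of a node is its color. Its *$(d+1)$-type* consists of its color and

- in an LTS, the set of $d$-types of its successors;
- in a Markov chain, the probability of moving to each $d$-type.

In both cases, the $(d+1)$-type *lists* the $d$-types of the successors.

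The $(d+1)$-type determines the $d$-type. Two nodes are bisimilar iff their $d$-types agree for all $d$. For Markov chains, bisimilarity always means probabilistic bisimilarity.

### 2.2 Hyperedge Replacement Grammars

We use HRGs as in [9,17]. A rule replaces a hyperedge by a hypergraph, whose abstract nodes are identified with the nodes attached to the hyperedge. Its other nodes are new. As usual, we may assume that no hyperedge is attached to the same node twice. The generated systems are the *members* of the *family*.

The *vertices* of a derivation tree are rule applications. Every node of a member is *created* at one vertex, which fixes its color. Every edge is contributed by some vertex.

A *cut* is a non-root vertex $u$. Its *label* is the nonterminal replaced at $u$, and its *ports* are the nodes attached to the replaced hyperedge. A node that occurs both inside and outside the subtree of $u$ is a port of $u$.

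If a cut $u$ is a proper ancestor of $u'$, the *segment* between them is the hypergraph derived by the vertices in the subtree of $u$ but not in that of $u'$. Segments with label $A$ at both ends can be concatenated. Inserting one at any cut labeled $A$ turns a member into a member.

We use two published results.

**Fact 1 ([8]).** *The derivation trees of an HRG form a regular tree language, and MSO statements about a member translate effectively into MSO statements about its derivation tree. It is decidable whether some member satisfies a given MSO sentence. The subgraphs of the members induced by an MSO-definable set of nodes effectively form an HRG family.*

**Fact 2 ([7]).** *Let $L$ be a regular language of finite trees and $\theta(x,Y)$ an MSO formula. It is decidable whether there is a number $N$ with the following property: in every tree of $L$, every vertex $x$ that satisfies $\exists Y.\,\theta(x,Y)$ satisfies $\theta(x,Y)$ for some $Y$ with $|Y|\le N$.*

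Fact 2 is an instance of the boundedness problem for cost MSO over finite trees.

### 2.3 Formal Problem Statement

**Definition 2.** A *cutoff* of a family for a logic is a finite subfamily such that, for every formula $\varphi$, all members of the family satisfy $\varphi$ iff all members of the subfamily do.

> **Cutoff problem for HRGs.** Given an HRG, decide whether its family has a cutoff, and compute one if it does.

**Lemma 1.** *A family has a cutoff for CTL\* (for PCTL\*, in the case of Markov chains) iff the reachable nodes of its members fall into finitely many bisimulation classes. The same holds for CTL\* without next and stuttering equivalence.*

By Fact 1, we may delete all nodes that are unreachable from initial nodes, and we do so from now on. The family is *boundedly branching* if all out-degrees are at most some number $\Delta$. A grammar has finitely many edge labels, so every HRG family of Markov chains is boundedly branching.

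## 3 Reasoning about Limit Behaviours

**Definition 3.** Let $U,V$ be sets of $d$-types. A *$(U,V)$-path* is a path whose last node has its $d$-type in $V$ and whose other nodes have their $d$-types in $U$. Let $\mathrm{dist}_{U,V}(v)$ be the least length of such a path from $v$, if one exists. A family has *bounded witnesses* if, for all $d$, $U$ and $V$, the function $\mathrm{dist}_{U,V}$ is bounded over the nodes of all members at which it is defined.

For LTSs, this says that each formula $\exists(\varphi\,\mathsf U\,\psi)$, with $\varphi$ and $\psi$ using only next operators, can be checked by a search of bounded depth. The bound may depend on the formula.

**Theorem 1 (Characterization).** *A boundedly branching HRG family of LTSs or of Markov chains has finitely many bisimulation classes iff it has bounded witnesses.*

The function $\mathrm{dist}_{U,V}$ is invariant under bisimilarity, which proves "only if". For the converse, **throughout Sections 3 and 4 we fix a boundedly branching HRG family with bounded witnesses.**

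Only finitely many $d$-types occur in the family for each $d$. Let $\mathbb T$ be the set of sequences $\xi=(\xi_0,\xi_1,\dots)$ in which $\xi_d$ is a $d$-type occurring in some member and $\xi_{d+1}$ refines $\xi_d$. We call its points *types*, and write $\xi\equiv_d\eta$ for $\xi_d=\eta_d$. The relations $\equiv_d$ make $\mathbb T$ a compact metrizable space. A point $\xi$ is an *accumulation point* of a set $S$ if, for every $d$, some point of $S\setminus\{\xi\}$ is $\equiv_d$-equivalent to $\xi$. Every node $v$ of a member has a type $\mathrm{tp}(v)\in\mathbb T$, so it suffices to show that $\mathbb T$ is finite.

Define
$$\mathrm{succ}(\xi)=\{\eta\in\mathbb T \mid \xi_{d+1}\text{ lists }\eta_d\text{ for all }d\}.$$
This set has at most $\Delta$ points. Every $d$-type listed by $\xi_{d+1}$ is refined by one listed by $\xi_{d+2}$, and hence extends to a point of $\mathrm{succ}(\xi)$. We regard $\mathbb T$ as a graph with this successor relation. Two types have *level* $\ell$ if they are $\equiv_\ell$-equivalent but not $\equiv_{\ell+1}$-equivalent.

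**Lemma 2.** *If $\xi$ and $\eta$ have level $\ell\ge1$, then some $\xi'\in\mathrm{succ}(\xi)$ and $\eta'\in\mathrm{succ}(\eta)$ have level $\ell-1$.*

*Proof.* Both $\xi_\ell$ and $\eta_\ell$ list the same $(\ell-1)$-types. If the claim fails, each of these has only one refinement to an $\ell$-type among all successors of $\xi$ and $\eta$. Then $\xi_{\ell+1}$ and $\eta_{\ell+1}$ arise from $\xi_\ell=\eta_\ell$ by the same substitution. So they are equal, a contradiction. ∎

The next lemma is the only place where we use bounded witnesses directly.

**Lemma 3 (Isolation).** *Let $S\subseteq\mathbb T$, and let $Z,E\subseteq\mathbb T$ be finite. Suppose that*

1. *$\mathrm{succ}(S)\subseteq S\cup E$, and*
2. *no point of $\mathrm{succ}(Z)\setminus Z$ is an accumulation point of $S$.*

*Then no point of $Z$ is an accumulation point of $S$.*

*Proof.* Choose $d$ so large that

- (a) distinct points of the finite set $Z\cup\mathrm{succ}(Z)\cup E$ have distinct $d$-types, and
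- (b) no point of $\mathrm{succ}(Z)\setminus Z$ is $\equiv_d$-equivalent to a different point of $S$.

Let $U$ consist of the $(d+1)$-types that refine the $d$-type of a point of $Z$. Let $V\subseteq U$ consist of those that are not the $(d+1)$-type of a point of $Z$.

Suppose the conclusion fails. Then, for arbitrarily large $L>d$, there are $s^L\in S$ and $z^L\in Z$ of level $L$.

Given $s^\ell\in S$ and $z^\ell\in Z$ of level $\ell>d$, Lemma 2 yields successors $s^{\ell-1}$ and $z^{\ell-1}$ of level $\ell-1$. They are distinct and $\equiv_d$-equivalent. By (a) we have $s^{\ell-1}\notin E$, so $s^{\ell-1}\in S$. By (b) we then have $z^{\ell-1}\in Z$. We can thus continue down to level $d$. All points $s^L,\dots,s^d$ have their $(d+1)$-types in $U$, and by (a) that of $s^d$ is in $V$.

Take a node $v$ of a member with the same $(L+1)$-type as $s^L$. It can follow this path, with the node that matches $s^\ell$ having the same $(\ell+1)$-type as $s^\ell$. Hence $\mathrm{dist}_{U,V}(v)$ is defined.

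Now take any path from $v$ of length less than $L-d$ whose nodes all have their $(d+1)$-types in $U$. Since $v$ and $z^L$ have the same $L$-type, the path is matched by a path from $z^L$ with the same $(d+1)$-types. By (a), the matching path stays in $Z$. So the given path does not end in $V$.

Therefore $\mathrm{dist}_{U,V}(v)\ge L-d$. Since $L$ is arbitrarily large, this contradicts bounded witnesses. ∎

**Lemma 4.** *If $\mathbb T$ is infinite, it contains an infinite path of pairwise distinct points.*

*Proof.* By compactness, $\mathbb T$ has an accumulation point $\xi$. Let $Z$ be the set of points reachable from $\xi$. If $Z$ were finite, Lemma 3 with $S=\mathbb T$ and $E=\emptyset$ would give a contradiction. So $Z$ is infinite, and König's lemma applies to a breadth-first spanning tree of $Z$. ∎

## 4 Corridors: Pumping in the Presence of Feedback

We now use the grammar to exclude the path of Lemma 4.

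Fix a non-principal ultrafilter on $\mathbb N$, and read "almost all $n$" with respect to it. Given members $H_0,H_1,\dots$ with derivation trees, let $H$ be their ultraproduct. A node, vertex or cut of $H$ is a sequence of such objects of the $H_n$, up to equality for almost all $n$. We write $v^n$ for the $n$-th component of $v$.

An attribute with finitely many values, such as a label or a $d$-type, takes the value that it has for almost all $n$. In particular, every node $v$ of $H$ has a type in $\mathbb T$. It has at most $\Delta$ successors, and their types form $\mathrm{succ}(\mathrm{tp}(v))$.

**Definition 4.** A *corridor* in $H$ is a sequence of equally labeled cuts $u_1,u_2,\dots$ that strictly descend, or strictly ascend, along a branch, and that satisfy (C1)–(C3) below. We write $C_{ij}$ for the segment between $u_i$ and $u_j$, and call $C_{i,i+1}$ *block $i$*.

- **(C1)** At a fixed set of positions, all cuts have the same ports. These nodes are *persistent*. No other node is a port of two of the cuts.
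- **(C2)** Every edge of a block that leaves a persistent node ends in a persistent node.
- **(C3)** All segments $C_{ij}$ have the same *profile*.

Here a path is *local* if it contains no persistent node. The profile of a finite segment records which ports of its two ends are joined by local paths inside it. The profile of $C_{ij}$ is that of $C^n_{ij}$ for almost all $n$.

Let $R$ be the set of nodes reached by local paths that start at a port of $u_1$ and use only edges of blocks. The corridor is *rich* if $R$ contains infinitely many nodes that have pairwise distinct types and lie in blocks of strictly increasing indices.

By (C1), a non-persistent node lies in at most two blocks, and these are consecutive. Unless it is a port of $u_1$, all edges incident to such a node belong to those blocks.

**Lemma 5.** *If $\mathbb T$ contains an infinite path of pairwise distinct points, then some ultraproduct of members has a rich corridor.*

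The proof, in the appendix, consists of three applications of Ramsey's theorem. Fix a corridor for the rest of this section, and let $\Pi$ be the finite set of types of its persistent nodes.

**Periodic surroundings.** Call a finite segment *good* if

- both ends carry the label of the corridor;
- the two ends share exactly the ports at the persistent positions, position by position; and
- every edge that leaves a shared port ends in a shared port and corresponds to an edge of $H$.

For fixed $i<j$, the segment $C^n_{ij}$ is good for almost all $n$. We write concatenations in the order of the corridor, which is bottom-up if the cuts ascend.

The profile of a concatenation of good segments is determined by the profiles of its parts. Fix $D=C^n_{12}$ for one $n$ such that $C^n_{12}$, $C^n_{23}$ and $C^n_{13}$ are good and have the common profile. Then every power $D^M$ with $M\ge1$ has that profile too.

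For a good segment $W$, form the two-sided infinite graph
$$\Gamma_W=\cdots D\,D\,W\,D\,D\cdots.$$
Give its persistent nodes their types in $H$. Give its other nodes types by the recursion of Definition 1.

**Lemma 6.** *All types of nodes of $\Gamma_W$ belong to $\mathbb T$.*

*Proof.* Fix a non-persistent node $v$ and a depth $r$. Choose $M$ such that all nodes within $r$ local steps of $v$ lie in $D^MWD^M$ and are not ports of its two ends.

In $H$, only finitely many nodes can be reached in at most $r$ steps from a persistent node. By (C1), some cut $u_m$ has none of them as a non-persistent port.

Insert $D^MWD^M$ into $H_n$ at $u_m^n$. For almost all $n$, the result is a member in which the radius-$r$ forward neighbourhoods of the persistent nodes are unchanged. Indeed, goodness ensures that persistent nodes get no new outgoing edges, and the only old nodes that are reglued are the non-persistent ports of $u_m^n$. So the persistent nodes have the same $r$-types as in $H$. The copy of $v$ therefore has the same $r$-type as $v$ has in $\Gamma_W$. ∎

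Let $P$ be the set of types of the non-persistent nodes of $\Gamma_D$. It is finite because $\Gamma_D$ is periodic, and $\mathrm{succ}(P)\subseteq P\cup\Pi$.

For $\pi\in\Pi$, let $N(\pi)$ be the least set that contains $\pi$ and is closed under taking successors outside $\Pi$. Put
$$K=P\cup\bigcup\{N(\pi)\mid \pi\in\Pi,\ N(\pi)\text{ is finite}\}.$$
The set $K$ is finite, satisfies $\mathrm{succ}(K)\subseteq K\cup\Pi$, and does not depend on $W$.

**Lemma 7.** *Let $W$ be good and let $v$ be a node of $\Gamma_W$. If $v$ is reached by local paths from infinitely many nodes, then $\mathrm{tp}(v)\in K$.*

*Proof.* Let $S$ be the set of types of the non-persistent nodes of $\Gamma_W$. By Lemma 6 we have $S\subseteq\mathbb T$, and clearly $\mathrm{succ}(S)\subseteq S\cup\Pi$.

For every $d$, all but finitely many non-persistent nodes have the same $d$-type as their counterparts in $\Gamma_D$. So the set $Z$ of accumulation points of $S$ is contained in $P$, and is finite. Lemma 3 with $E=\Pi$ shows that $Z$ is empty. By compactness, $S$ is finite.

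Choose $d$ that separates the points of $S\cup P$. Then all but finitely many non-persistent nodes have their types in $P$. Hence some local path to $v$ starts with a type in $P\subseteq K$.

We show that this path keeps its types in $K$. After a type in $K$, the next type is in $K$ or is some $\pi\in\Pi$. In the second case, $\pi$ is the type of a non-persistent node, so $\pi\in S$. Since $S$ is closed under successors outside $\Pi$, we get $N(\pi)\subseteq S$. Thus $N(\pi)$ is finite, and $\pi\in K$. ∎

We transfer this bound back to the corridor.

**Lemma 8.** *If $v\in R$ lies in block $i$ and $r\le i-3$, then $v$ has the $r$-type of a point of $K$.*

*Proof.* Take a local path that witnesses $v\in R$. Choose $b\ge i+r+2$ such that the path lies in $C_{1b}$. By (C1), no port of $u_2$ or $u_b$ is within $r$ local steps of $v$.

For almost all $n$, the following all hold:

- these two statements are true of $v^n$ in $H_n$;
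- $v^n$ and the persistent nodes have the same $r$-types as in $H$;
- $W=C^n_{2b}$ is good, and $C^n_{12}$ has the common profile.

Fix such an $n$. The copy of $v^n$ in $\Gamma_W$ then has the $r$-type of $v$.

Split the path to $v^n$ at the ports of $u_2^n$ into parts inside $C^n_{12}$ and parts inside $W$. Since $D^M$ has the same profile as $C^n_{12}$, the former parts can be replaced by local paths inside $D^M$. So, for every $M\ge1$, the copy of $v^n$ is reached by a local path from a port lying $M$ copies of $D$ before $W$. These ports are distinct for distinct $M$, and Lemma 7 applies. ∎

*Proof of Theorem 1.* Suppose that $\mathbb T$ is infinite. By Lemmas 4 and 5, we may take the corridor to be rich. Let $S_i$ be the set of types of the nodes of $R$ in blocks of index at least $i$, and put
$$Z=\bigcap_i\overline{S_i}.$$
By Lemma 8, every point of $Z$ is arbitrarily close to the finite set $K$. So $Z\subseteq K$ is finite.

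Every successor of a node of $R$ in a block of index at least $i+1$ is persistent, or is a node of $R$ in a block of index at least $i$. Passing to limits gives $\mathrm{succ}(Z)\subseteq Z\cup\Pi$.

Since $\Pi$ is finite, we can choose $i\ge2$ with $\overline{S_i}\cap\Pi\subseteq Z$. Let $E$ be the set of types of the ports of $u_i$. Let $S\subseteq S_i$ be the set of types of those nodes of $R$ that lie in blocks of index at least $i$ and are not ports of $u_i$. Then $\mathrm{succ}(S)\subseteq S\cup E$, and no point of $\mathrm{succ}(Z)\setminus Z$ lies in $\overline S$. By Lemma 3, no point of $Z$ is an accumulation point of $S$.

On the other hand, the pairwise distinct types provided by richness have an accumulation point. It lies in $Z$ and is an accumulation point of $S$. This is a contradiction. ∎

## 5 The Cutoff Algorithm for CTL\* and PCTL\*

**Theorem 2.** *The cutoff problem is decidable*

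1. *for CTL\* and boundedly branching HRG families of LTSs, and*
2. *for PCTL\* and HRG families of Markov chains with rational probabilities.*

*If a cutoff exists, one can compute a cutoff and the finite bisimulation quotient of the family. It is also decidable whether an HRG family is boundedly branching.*

*Proof.* There are finitely many candidates for $d$-types, and each is effectively definable in first-order logic. For Markov chains, this uses that every transition probability is a sum of boundedly many edge labels. By Fact 1, we can compute the set $T_d$ of $d$-types that occur in the family. For $d=0,1,2,\dots$, the algorithm performs two tests.

1. If $|T_d|=|T_{d+1}|$, it answers *yes*.
2. If $\mathrm{dist}_{U,V}$ is unbounded for some $U,V\subseteq T_d$, it answers *no*.

The second test is effective by Fact 2. For each position $j$ in a rule, let $\theta(x,Y)$ say that the $j$-th node created at $x$ has a $(U,V)$-path whose nodes are all created at vertices of $Y$. A vertex creates boundedly many nodes. So the least such sets $Y$ have bounded size iff the shortest such paths have bounded length.

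If the first test succeeds, equality of $d$-types is a bisimulation on the disjoint union of all members. The quotient can then be read off $T_{d+1}$. Using Fact 1, we find the $d$-types of initial nodes. We enumerate members until each of these types has appeared at an initial node. These members form a cutoff.

If the second test succeeds, there are infinitely many classes, and by Lemma 1 there is no cutoff.

The algorithm terminates. With finitely many classes, the non-decreasing sequence $|T_d|$ is bounded, so the first test eventually succeeds. With infinitely many classes, the second test eventually succeeds by Theorem 1.

For the last claim, apply Fact 2 to the formulas saying that all successors of the $j$-th node created at $x$ are created in $Y$. ∎

## 6 The Limits of Cutoff Detection

**Theorem 3.** *For HRG families of LTSs with no bound on the out-degree, the existence of a CTL\* cutoff is $\Sigma^0_1$-complete. This holds already for four colors and nonterminals of arity at most nine.*

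The first test in Section 5 does not need bounded branching, so the problem is in $\Sigma_1^0$.

For hardness, let $\mathcal M$ be a deterministic three-counter machine that starts with empty counters and changes each counter by at most one per step. The third counter is incremented at every step. Halting of such machines is $\Sigma^0_1$-complete [15].

A grammar cannot generate only the correct runs of $\mathcal M$. We therefore arrange that an error involving a small number collapses all larger numbers in the member into one bisimulation class.

**Certificates.** A *numeral* is a finite ordered tree in which the first child of every inner vertex is a leaf and all its other children are inner. In this section, "vertex" refers to numerals. Write $\mathrm{last}(v)$ for the last child of $v$. Leaves have value $0$, and otherwise
$$\mathrm{val}(v)=1+\mathrm{val}(\mathrm{last}(v)).$$
An *assertion* is a pair of vertices. It is *true* if their values agree. Its *size* is the smaller of the two values.

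A *certificate* is a finite sequence of configurations, each with a control state and three numerals. It starts in the initial state with three leaves. It follows the instructions of $\mathcal M$, reading a counter as zero iff its numeral is a leaf, and does not continue after a halting state. Its assertions are:

- $(c,\mathrm{last}(c'))$, for all consecutive siblings $c,c'$;
- for the roots $u,u'$ of a counter before and after a step, $(u,u')$ if the counter is unchanged, $(u,\mathrm{last}(u'))$ if it is incremented, and $(\mathrm{last}(u),u')$ if it is decremented.

We require that the vertices named here exist. We do not require the assertions to be true.

**The LTS of a certificate.** The colors are *zero*, *state*, *set* and *pair*. Each vertex $v$ has a node $x_v$, colored *zero* if $v$ is a leaf and *state* otherwise. The initial node is a further *state* node $x_\infty$.

A *pair* node $\langle u,v\rangle$ has the successors $x_u$ and $x_v$. Each use of a pair below creates a fresh copy. The *set* nodes are two hubs $\mathit{dg}$ and $\mathit{eq}$, and a node $t_v$ for each inner vertex $v$.

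| Node | Successors |
|---|---|
| $x_\infty$, and $x_v$ for a leaf $v$ | $\mathit{dg},\ \mathit{eq}$ |
| $x_v$ for an inner $v$ | $\mathit{dg},\ \mathit{eq},\ t_v$ |
| $\mathit{dg}$ | $\langle\infty,\infty\rangle$, and $\langle u,u\rangle$ for every vertex $u$ |
| $\mathit{eq}$ | the pairs of $\mathit{dg}$, and $\langle u,u'\rangle$ for every assertion $(u,u')$ |
| $t_v$ | $\langle\infty,\infty\rangle$, $\langle\mathrm{last}(v),\infty\rangle$, and $\langle c,c\rangle$ for every child $c$ of $v$ |

All nodes are reachable from $x_\infty$.

**Lemma 9.** *From $\mathcal M$ one can construct an HRG of arity at most nine that generates exactly the LTSs of its certificates.*

**Lemma 10.** *Suppose that all assertions of size less than $i$ are true. If $c_0,\dots,c_{m-1}$ are the children of a vertex $v$, then*
$$\min(\mathrm{val}(c_j),i+1)=\min(j,i+1)\quad\text{for all }j.$$
*Consequently, $\mathrm{val}(v)=m$ if $m\le i+1$, and $\mathrm{val}(v)>i+1$ otherwise.*

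*Proof.* The two values of every assertion agree after truncation at $i$. The vertex $c_0$ is a leaf. Inductively,
$$\min(\mathrm{val}(c_{j+1}),i+1)=1+\min(\mathrm{val}(\mathrm{last}(c_{j+1})),i)=1+\min(\mathrm{val}(c_j),i)=1+\min(j,i).$$
The consequence follows from $\mathrm{val}(v)=1+\mathrm{val}(c_{m-1})$. ∎

**Lemma 11 (Collapse).** *If the least size of a false assertion is $i$, then the LTS has at most $(i+2)(i+4)$ bisimulation classes.*

*Proof.* Put $[v]=\mathrm{val}(v)$ if this value is at most $i$, and $[v]=\infty$ otherwise. Put $[\infty]=\infty$. Group the nodes $x_v$ by $[v]$, and the nodes $\langle u,v\rangle$ by the set $\{[u],[v]\}$. Group the *set* nodes by the groups of their successors.

Some assertion has values $i$ and $j>i$. Following last children from its larger side shows that all values $0,\dots,i$ occur. No false assertion has a smaller size. With Lemma 10, we obtain the following successor groups, where $m$ is the number of children of $v$.

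| Node | Groups of its successors |
|---|---|
| $\mathit{dg}$, and $t_v$ for $m\ge i+2$ | $\{0\},\dots,\{i\},\{\infty\}$ |
| $\mathit{eq}$, and $t_v$ for $m=i+1$ | $\{0\},\dots,\{i\},\{\infty\},\{i,\infty\}$ |
| $t_v$ for $1\le m\le i$ | $\{0\},\dots,\{m-1\},\{\infty\},\{m-1,\infty\}$ |

If $[v]=\infty$, then $t_v$ is grouped with $\mathit{dg}$ or with $\mathit{eq}$. So $x_v$ has the same successor groups as $x_\infty$. If $[v]\le i$, then $[v]$ determines the color and the successor groups of $x_v$. For *pair* and *set* nodes, equal groups have equal successor groups by definition.

The grouping is therefore a bisimulation. It has at most $(i+2)+(i+2)^2+(i+2)$ groups. ∎

*Proof of Theorem 3.* Suppose that $\mathcal M$ halts after $T$ steps. By Lemma 11, the members with a false assertion of size at most $T$ have quotients of bounded size. Together they contribute finitely many classes.

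In any other member, all assertions of size at most $T$ are true. By induction on the steps, its root values follow the run of $\mathcal M$. It thus has at most $T+1$ configurations, with root values at most $T$. By Lemma 10, a vertex of value $n\le T$ has exactly $n$ children, of values $0,\dots,n-1$. So there are only finitely many such members, and the family has a cutoff.

Suppose that $\mathcal M$ does not halt. Encode any prefix of its run by the numerals $B_n$, where $B_n$ has the subtrees $B_0,\dots,B_{n-1}$. All assertions are true. Vertices of equal value have isomorphic subtrees, so their nodes are bisimilar.

Call a *pair* node *split* if its successors are not bisimilar. No successor of $\mathit{dg}$ or $\mathit{eq}$ is split. We show by induction on $n=\mathrm{val}(u)$ that $x_u$ is bisimilar neither to $x_\infty$ nor to any $x_v$ with $\mathrm{val}(v)\ne n$.

For $n=0$, the color shows this. For $n>0$, the pair $\langle\mathrm{last}(u),\infty\rangle$ is split by induction. Hence $t_u$ is bisimilar to neither hub, and $x_u$ is not bisimilar to $x_\infty$.

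If $x_u$ is bisimilar to $x_v$, then $v$ is inner and $t_u$ is bisimilar to $t_v$. The split successor of $t_u$ must be matched by $\langle\mathrm{last}(v),\infty\rangle$. So $x_{\mathrm{last}(u)}$ and $x_{\mathrm{last}(v)}$ are bisimilar, and $\mathrm{val}(v)=n$ by induction.

The third counter is unbounded. The family therefore has infinitely many classes, and no cutoff. ∎

A computable bound on the size of the least cutoff would bound the depth at which the first test succeeds. So no such bound exists for unrestricted HRG families.

Stuttering steps can simulate unbounded branching. Hence Theorem 2 does not survive the removal of the next operator.

**Theorem 4.** *For HRG families of LTSs with out-degree at most three, the existence of a cutoff for CTL\* without next is undecidable.*

Finally, bounded branching makes finiteness decidable but not equivalence.

**Proposition 1.** *For HRG families of LTSs with out-degree at most two and two marked nodes per member, it is undecidable whether the marked nodes are bisimilar in every member.*

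## 7 Related Work

*Cutoffs and finite quotients.* Browne, Clarke and Grumberg [6] and Emerson and Namjoshi [10] obtain cutoffs by exhibiting equivalences between members of particular families. Aminof et al. [2] study cutoffs for token-passing systems. Partition refinement terminates when a finite bisimulation quotient exists [12], and it is the first test of our algorithm. Learning methods also search for such quotients [1]. Our contribution is a test for the *absence* of a finite quotient that is complete for boundedly branching HRG families. The recoloring algorithm of [17] and Courcelle's theorem [8] treat one formula at a time and do not address this question.

*Bisimulation finiteness of pushdown systems.* The closest result is Jančar's theorem that bisimulation finiteness of pushdown processes is decidable [13]. His algorithm calls the equivalence procedure of Sénizergues [18]. Göller and Parys [11] avoid this call and obtain an elementary bound. From these works we take the use of equivalence levels and the comparison of a pumped structure with its periodic limit.

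Their arguments use that pushing symbols does not change the behaviour of the stack contents underneath. This fails for HRG families, already for doubly-linked lists. Lemmas 6–8 replace that property. Our theorem concerns families of finite graphs and does not formally subsume theirs.

*Boundedness and forcing.* Fact 2 is due to Colcombet and Löding [7]. Blumensath, Otto and Weyer [4] decide boundedness of *monadic* fixed points over trees and structures of bounded treewidth. Bisimilarity is a binary fixed point. Theorem 1 reduces its boundedness, on the disjoint union of a boundedly branching family, to monadic instances. Hiding a successor behind an equivalent sibling is the principle of Defender's forcing [14], and the disjunction gadget in Proposition 1 is a standard instance of it.

*Conclusion.* For boundedly branching HRG families, including all HRG families of Markov chains, one can decide whether a finite super-system exists and construct it when it does. With unbounded branching, or up to stuttering, one cannot. Our termination proof uses compactness and gives no complexity bound. The complexity remains open, as does the case of unbounded branching with at most one nonterminal per rule.

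## References

1. A. Abate, M. Giacobbe, Y. Schnitzer. Bisimulation learning. CAV 2024.
2. B. Aminof, S. Jacobs, A. Khalimov, S. Rubin. Parameterized model checking of token-passing systems. VMCAI 2014.
3. C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
4. A. Blumensath, M. Otto, M. Weyer. Decidability results for the boundedness problem. *Log. Methods Comput. Sci.* 10(3), 2014.
5. M. C. Browne, E. M. Clarke, O. Grumberg. Characterizing finite Kripke structures in propositional temporal logic. *Theor. Comput. Sci.* 59, 1988.
6. M. C. Browne, E. M. Clarke, O. Grumberg. Reasoning about networks with many identical finite state processes. *Inf. Comput.* 81, 1989.
7. T. Colcombet, C. Löding. Regular cost functions over finite trees. LICS 2010.
8. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
9. F. Drewes, H.-J. Kreowski, A. Habel. Hyperedge replacement graph grammars. In *Handbook of Graph Grammars*, vol. 1, 1997.
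10. E. A. Emerson, K. S. Namjoshi. Reasoning about rings. POPL 1995.
11. S. Göller, P. Parys. Bisimulation finiteness of pushdown systems is elementary. LICS 2020. arXiv:2005.06285.
12. T. A. Henzinger, R. Majumdar, J.-F. Raskin. A classification of symbolic transition systems. *ACM Trans. Comput. Log.* 6, 2005.
13. P. Jančar. Deciding semantic finiteness of pushdown processes and first-order grammars w.r.t. bisimulation equivalence. MFCS 2016. arXiv:1305.0516.
14. P. Jančar, J. Srba. Undecidability of bisimilarity by Defender's forcing. *J. ACM* 55, 2008.
15. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
16. A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
17. R. Pettinau, C. Matheja. CTL\* model checking on infinite families of finite-state labeled transition systems (technical report). arXiv:2601.15756, 2026.
18. G. Sénizergues. The bisimulation problem for equational graphs of finite out-degree. *SIAM J. Comput.* 34, 2005.

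## A Proofs

### A.1 Proof of Lemma 1

In each of the three cases, two nodes of finite systems are equivalent iff they satisfy the same state formulas [3,5]. If there are finitely many classes, choose one member for each class of initial nodes. These members form a cutoff.

Conversely, let a cutoff be given. Suppose that some initial node $v$ of the family is equivalent to no initial node of the cutoff. For each initial node $w$ of the cutoff, choose a formula that is true at $w$ and false at $v$. The disjunction of these formulas holds in the cutoff but not in the family, a contradiction.

So every initial node is equivalent to one in the cutoff. Equivalent nodes reach the same classes, so all reachable classes occur in the cutoff. ∎

### A.2 Proof of Lemma 5

Let $\xi^0\to\xi^1\to\cdots$ be the given path. Choose a member $H_n$ and a node $x_0^n$ with the $2n$-type of $\xi^0$. Extend it to a path $x_0^n\to\dots\to x_n^n$ in which $x_j^n$ has the $(2n-j)$-type of $\xi^j$. The ultraproduct then has an infinite path $x_0\to x_1\to\cdots$ with $\mathrm{tp}(x_j)=\xi^j$. We call it the *ray*.

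*Finding the cuts.* A vertex creates boundedly many nodes. So some subsequence of the ray is created at pairwise distinct vertices $a_1,a_2,\dots$. Write $\wedge$ for the lowest common ancestor.

For $i<j<l$, either the three vertices $a_i\wedge a_j$, $a_i\wedge a_l$ and $a_j\wedge a_l$ coincide, or two coincide and the third is strictly deeper. By Ramsey's theorem, we may assume that the same case holds for all triples.

- They cannot always coincide, since vertices have boundedly many children.
- The deepest cannot always be $a_i\wedge a_l$. The triples $(1,3,4)$ and $(2,3,4)$ would give $a_1\wedge a_3=a_3\wedge a_4=a_2\wedge a_3$, contrary to the triple $(1,2,3)$.
- If the deepest is always $a_j\wedge a_l$, the vertices $u_i=a_i\wedge a_{i+1}$ strictly descend. The vertex $a_i$ belongs to the segment between $u_i$ and $u_{i+1}$.
- If the deepest is always $a_i\wedge a_j$, the vertices $u_i$ strictly ascend. The vertex $a_{i+2}$ belongs to that segment.

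Drop $u_1$ if it is the root. Every block now creates a node of the ray. This remains true when we pass to subsequences of the cuts.

*Conditions (C1)–(C3).* By Ramsey's theorem, we may assume that all cuts have the same label, and that the equalities between the ports of $u_i$ and $u_j$ are the same for all $i<j$. Suppose that port $a$ of the earlier cut equals port $b$ of the later one. Then port $a$ of $u_1$ equals port $b$ of both $u_2$ and $u_3$, and the latter equals port $a$ of $u_2$. The ports of $u_2$ are distinct, so $a=b$. This proves (C1).

There are finitely many profiles, so a third application of Ramsey's theorem gives (C3).

The persistent nodes have finitely many successors, and a non-persistent node lies in at most two blocks. Discarding finitely many initial blocks gives (C2).

*Richness.* The nodes of the ray are distinct, so some tail of it is local. Choose a node $x$ on that tail which is created in a block. Discard all blocks up to and including that one.

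Let $y$ be a later node of the ray that is created in a remaining block, and follow the ray backwards from $y$. Until we meet a port of $u_1$, every edge we traverse belongs to a block. We meet such a port at $x$ at the latest, because $x$ can lie in a remaining block only as a port of $u_1$. Hence $y\in R$.

These nodes $y$ have pairwise distinct types and lie in blocks of arbitrarily large index. ∎

### A.3 Proof of Lemma 9

Every nonterminal has the three ports $x_\infty$, $\mathit{dg}$ and $\mathit{eq}$, which we leave implicit. A rule that creates the node of a vertex chooses its *kind*, $0$ for a leaf or $1$ for an inner vertex, and colors it accordingly.

Write $s\ni\langle y,z\rangle$ for a fresh *pair* node with an edge from $s$ and edges to $y$ and $z$. Let $\mathrm{base}(x)$ abbreviate
$$x\to\mathit{dg},\qquad x\to\mathit{eq},\qquad \mathit{dg}\ni\langle x,x\rangle,\qquad \mathit{eq}\ni\langle x,x\rangle.$$
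The nonterminal $N_\kappa(x,y)$ completes an inner vertex $x$ whose last child $y$ has kind $\kappa$. The nonterminal $L_\kappa(t,y)$ completes a list of children that ends in $y$.

| Nonterminal | New nodes | Right-hand side |
|---|---|---|
| $N_\kappa(x,y)$ | a *set* node $t$ | $\mathrm{base}(x)$, $x\to t$, $t\ni\langle x_\infty,x_\infty\rangle$, $t\ni\langle y,x_\infty\rangle$, $L_\kappa(t,y)$ |
| $L_0(t,y)$ | none | $\mathrm{base}(y)$, $t\ni\langle y,y\rangle$ |
| $L_1(t,y)$ | $z$ and $y'$, of any kinds $\kappa$ and $\kappa'$ | $t\ni\langle y,y\rangle$, $\mathit{eq}\ni\langle y',z\rangle$, $N_\kappa(y,z)$, $L_{\kappa'}(t,y')$ |

The sequence of configurations is generated by further nonterminals. Each stores a control state and the kinds of three roots. It is attached to those roots and to their last children, where these exist, so it has at most nine ports.

Such a nonterminal either stops or creates the next configuration according to the current instruction. In the second case, it adds the three assertions of the step to $\mathit{eq}$, completes each new root by $\mathrm{base}$ or $N_\kappa$, and continues from the new configuration.

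The start rule creates the two hubs, the node $x_\infty$ and the three initial leaves. It applies $\mathrm{base}$ to the last four nodes and starts the sequence. ∎

### A.4 Proof of Theorem 4

In the family of Theorem 3, replace every *set* node by a directed cycle of *set* nodes. Distribute its outgoing edges so that each node of the cycle has at most one of them. Direct its incoming edges to one fixed node of the cycle. All out-degrees are now at most three.

The result is again an HRG family. A nonterminal adds successors to at most three existing *set* nodes. For each of them, give it two more ports, which are the ends of its stretch of the cycle. Each rule links its own new cycle nodes and the stretches of its hyperedges in sequence.

In the original family, every edge changes the color. So the only stuttering steps are those along the cycles. From any node of a cycle one can stutter forever, and one can reach each exit of the cycle. Two nodes are therefore stuttering equivalent iff their originals are bisimilar. By Lemma 1 and the proof of Theorem 3, the new family has a cutoff iff $\mathcal M$ halts. ∎

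### A.5 Proof of Proposition 1

Let $(a,c)$ be a fresh node with one edge towards $a$, through a node colored *left*, and one edge towards $c$, through a node colored *right*. Two such nodes are bisimilar iff their components are.

Given $a,b,c,d$, create a node $s$ with the successors $(a,c)$ and $(b,d)$, and an equally colored node $t$ with the successors $(a,d)$ and $(b,c)$. Then $s$ and $t$ are bisimilar iff $a$ and $b$ are bisimilar or $c$ and $d$ are. Start from a non-bisimilar pair and iterate this gadget over a list of pairs. The final two nodes are bisimilar iff some pair in the list is.

Represent a counter value $n$ by a chain of length $n$ that ends in a specially colored node with a self-loop. Two chain nodes are bisimilar iff they have the same distance to the end. Generate all instruction sequences of $\mathcal M$ from the initial configuration to a halting state, with arbitrary chains that are consistent with the zero tests. As in Section 6, each step asserts equalities $(a,b)$, where $a$ and $b$ are top nodes of chains or their successors.

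For each assertion, add to the list the pairs $(a,b')$ for all $b'$ strictly below $b$, and $(b,a')$ for all $a'$ strictly below $a$. Some listed pair is bisimilar iff some assertion is false.

An HRG can generate these graphs. The nonterminal for a chain is attached to its current chain node and to the boundedly many nodes of adjacent configurations with which the chain is compared. It also has four ports for the pairs that enter and leave its part of the iteration.

Mark the final two nodes. They are bisimilar in every member iff $\mathcal M$ does not halt, and all out-degrees are at most two. ∎
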